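# The Combinatorial Dimension of Support Vector Machines on Almost Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training set is almost separable if deleting a few points makes it linearly separable. We determine how large a subset is needed to preserve the best margin attainable with $z$ deletions. For points in the unit ball, margin $l$ and distortion $\gamma$, put $s=1/(\gamma l^2)$. The answer is $\binom{z+\lceil s\rceil}{z}^{\Theta(1)}$, so the deleted points do not enter additively. If the number of deletions may also be distorted by a factor $\alpha\ge2$, and $z\ge s$, the answer is $z^{\Theta(1)}e^{\Theta(s/\alpha^2)}$. Both are cases of one formula, which is tight up to a constant factor in the exponent. The lower bounds extend to the communication and memory of training algorithms, and the upper bounds hold with kernels. The same formula governs $\epsilon$-tube regression.

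## 1 Introduction

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be a training set with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i=\pm1$. Examples may repeat and are counted with multiplicity. The best margin that can be reached after deleting $z$ examples is the value of

**SVM-$z$:**
$$\max_{\|w\|\le1,\ b,\ l}\ l\qquad\text{s.t. } y_i(w\cdot x_i+b)\ge l\ \text{ for all but } z \text{ indices } i .$$

For $z=0$ this is the hard-margin support vector machine (SVM). Sampling algorithms in the style of Clarkson [2, 3] solve it through a sequence of small subproblems. Their sample size is governed by the *combinatorial dimension*, the number of examples needed to reproduce the optimum.

Jethava, Suresh, Bhattacharyya and Hariharan [1] proposed to shrink this number by giving up a factor $1-\gamma$ in the margin. They call $D$ *almost separable* if $z=O(\log n)$ well-chosen deletions make it separable. For such data, their Theorem 3 gives the estimate
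$$O(\gamma^{-2}l^{-2}\log n)+z,$$
which sets the sample size of their algorithm RandSVM. The estimate is obtained by setting aside the points with positive slack in a soft-margin solution and then adding them back.

Once the points to be deleted are known, a good hyperplane with few support vectors does exist. We ask whether a comparable estimate holds for SVM-$z$, the problem that defines almost separability, where those points have to be chosen. Write
$$\operatorname{err}_l(D)=\min_{\|w\|\le1,\ b}\ \#\{i: y_i(w\cdot x_i+b)\le l\}.$$
Thus $\operatorname{err}_l(D)>z$ says that SVM-$z$ has value at most $l$.

**Definition 1 (Approximate combinatorial dimension).** Let $0<l\le1/4$ and $0<\gamma\le1$, and let $1\le z\le z'$ be integers. Then $\Delta=\Delta(z,z',l,\gamma)$ is the least number such that every training set $D$, of any size and dimension, with $\operatorname{err}_{(1-\gamma)l}(D)>z'$ has a subset $S$ with $|S|\le\Delta$ and $\operatorname{err}_l(S)>z$.

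For $z'=z$, the subset reproduces the value of SVM-$z$ up to the distortion $\gamma$. Taking $z'>z$ also allows an error in the number of deletions. Throughout,
$$s=\frac1{\gamma l^2},\qquad \sigma=s\Big(\frac z{z'}\Big)^2,\qquad 
\Psi=z\log\Big(1+\frac\sigma z\Big)+\sigma\log\Big(1+\frac z{s+z'-z}\Big).\tag{1}$$
Logarithms are natural, and implied constants are absolute unless stated otherwise.

Our main result (Theorem 4) is that, for all values of the parameters,
$$\log\Delta=\Theta\big(\log(sz)+\Psi\big).$$
Two cases show what this means.

- If $z'=z$, then $\Delta=\binom{z+\lceil s\rceil}{z}^{\Theta(1)}$. With $z=\lceil\log n\rceil$, this is $(\log n)^{\Theta(s)}$ for fixed $s$, and $n^{\Theta(1)}$ for $s=\Theta(\log n)$. The additive estimate is polylogarithmic in both cases.
- If $z'=\alpha z$ with $\alpha\ge2$ and $z\ge s$, then $\Delta=z^{\Theta(1)}e^{\Theta(s/\alpha^2)}$. Subsets of polynomial size therefore suffice exactly when $\alpha=\Omega(\sqrt{s/\log z})$.

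Our second result (Theorem 5) turns the lower bound into one on communication and memory. It applies to RandSVM with any solver for the subproblems.

Section 2 collects tools and earlier results. Section 3 treats classification, Section 4 treats regression, and Section 5 concludes.

## 2 Past Work

We first put three standard tools in the form we need, and then discuss earlier work on classification with outliers.

### 2.1 Sparse approximation and random projection

Let $K$ be a nonempty compact convex subset of the unit ball of $\mathbb R^d$. A *system* on $K$ is a finite family of functions
$$g_i(w)=\tfrac12\|w\|^2+c_i-a_i\cdot w,\qquad \|a_i\|\le1,\quad i\in I.$$
If $G$ is a convex combination of the $g_i$ and $u$ minimizes $G$ on $K$, then
$$G(w)\ge G(u)+\tfrac12\|w-u\|^2\qquad(w\in K).\tag{2}$$
The difference of two such combinations is affine and 2-Lipschitz. We call $O_w=\{i:g_i(w)>0\}$ the set of *outliers* of $w$.

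Fix $0<\eta\le1$ and $w_0\in K$. For a sequence of indices $i_1,i_2,\dots$, put $G_1=g_{i_1}$ and $G_j=(1-\beta_j)G_{j-1}+\beta_jg_{i_j}$, where $\beta_j=2/(j+1)$. Let $w_j$ minimize $G_j$ on $K$. The sequence is a *path* if $g_{i_j}(w_{j-1})\ge\eta$ for every $j$. The first lemma is the usual analysis of the Frank–Wolfe method [4].

**Lemma 1.** A path of length $J=\lceil8/\eta\rceil$ meets $O_w$ for every $w\in K$.

*Proof.* Put $h_j=\eta-G_j(w_j)$. At distance $\delta$ from $w_0$ we have $G_1\ge\eta-2\delta+\delta^2/2$, so $h_1\le2$. For $j\ge2$, $w\in K$ and $\delta=\|w-w_{j-1}\|$, (2) gives
$$G_j(w)\ge G_{j-1}(w_{j-1})+\delta^2/2+\beta_j(h_{j-1}-2\delta).$$
Hence $h_j\le(1-\beta_j)h_{j-1}+2\beta_j^2$, and by induction $h_j\le8/(j+2)$. So $h_J<\eta$, and $G_J$ is positive on $K$. ∎

The next lemma is a covering bound obtained from the perceptron argument, as in Zhang [5].

**Lemma 2.** There is a set $K_0\subseteq K$ with $\log|K_0|=O(\eta^{-2}\log(2|I|))$ such that every $w\in K$ has some $w'\in K_0$ with $|g_i(w)-g_i(w')|\le\eta$ for all $i$.

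*Proof.* Given $w$, start from $v=0$. While some $i$ has $|a_i\cdot(w-v)|>\eta/4$, add $\pm\eta a_i/4$ to $v$, with the sign of $a_i\cdot(w-v)$. Each step lowers $\|w-v\|^2$ by at least $\eta^2/16$. So the final $v$ takes at most $(2|I|+1)^{16/\eta^2}$ values. Group the points $w\in K$ by their final $v$ and by $\lfloor\|w\|^2/\eta\rfloor$, and keep one point of each group. ∎

**Lemma 3.** An event of probability at least $1/2$ under $N(v,\mathrm{Id})$ has probability at least $\frac14e^{-\|v\|^2}$ under $N(0,\mathrm{Id})$.

*Proof.* The likelihood ratio has second moment $e^{\|v\|^2}$ under $N(0,\mathrm{Id})$. Apply the Cauchy–Schwarz inequality. ∎

### 2.2 Classification with outliers

Without deletions, the estimate of [1] can be improved. Har-Peled, Roth and Zimak [6] showed that $O(s)$ points suffice, with no factor $\log n$, and Gärtner and Jaggi [7] showed that this order is optimal. Algorithms for outliers in high dimension [6, 8, 9] search for such a coreset among the points that are kept. That coreset describes one solution, but it does not exclude a better choice of deletions.

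Subsets that exclude every choice of deletions appear in Helly's theorem with tolerance, due to Montejano and Oliveros [10]; see also [12]. It bounds their size in $\mathbb R^d$ by an Erdős–Gallai number, which Tuza [11] determined up to a constant factor. That bound depends on $d$ and involves neither a margin nor a gap between $z$ and $z'$. Our constructions borrow a device from the extremal hypergraphs of this theory, in which each set of a large family has a private vertex.

The closest work on learning is by Diakonikolas, Kane and Manurangsi [13]. They study the time needed to find a halfspace whose error is within a factor $\alpha$ of the best error at margin $l$. For large $\alpha$, the exponent in their running time is $\tilde O(1/(\alpha l)^2)$. Their lower bounds rest on complexity assumptions: $2^{(1/l)^{2-o(1)}}$ for constant $\alpha$, and superpolynomial for $\alpha=l^{-c}$ with some $c>0$. Long and Servedio [15] reach $\alpha=\Theta(l^{-1}/\sqrt{\log(1/l)})$ in polynomial time.

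Our bounds concern subset size and communication, and are unconditional. For $\gamma=1$ and $z\ge s$, they give the exponent $1/(\alpha l)^2$ for every $\alpha\ge2$, with no logarithmic loss. When $z$ is polynomial in $s$, our threshold for polynomial size is the ratio of [15].

Kane, Livni, Moran and Yehudayoff [16] and Filmus, Mehalel and Moran [17] reduce set disjointness to learning with noise. The resulting communication bound is linear in the number of outliers. We also reduce from disjointness, and obtain an exponential bound for learners that must output a hyperplane.

Of our upper bounds, those in Section 3.2 combine known ideas: a bounded search tree, and the random choice of a violator used in [9, 14]. The bound in Section 3.3 needs a new argument. It is loosely modelled on iterative outlier removal [19].

## 3 Classification

Section 3.1 proves the lower bound. Sections 3.2 and 3.3 construct small subsets for small and large $z'/z$ respectively. Section 3.4 combines these into the main result, and Section 3.5 derives the consequences for training algorithms.

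### 3.1 Almost separable data that need large subsets

**Definition 2 (Trap).** A *trap of size $N$ and margin $\mu$* consists of a finite multiset $P$, points $v_1,\dots,v_N$ and vectors $w_1,\dots,w_N$, all in the unit ball, with two properties.

1. For each $c$, we have $w_c\cdot x\in[\mu,11\mu]$ for all but $z$ points $x\in P$, and for every $x=v_{c'}$ with $c'\ne c$.
2. After any $z'$ or fewer points are deleted from $P$, the origin lies in the convex hull of the remaining points and $v_1,\dots,v_N$.

Shrinking the points gives a trap with any smaller margin. The upper limit $11\mu$ is used only for regression.

**Lemma 4.** If there is a trap of size $N$ and margin $\mu=6/\sqrt s$, then $\Delta\ge N$.

*Proof.* Put $a=2(1-\gamma)l$. The positive examples of $D$ are the points $(a,x/2)$ for $x\in P$, together with $z'+1$ copies of each $(a,v_c/2)$. The negative examples are $z'+1$ copies of the origin. All have norm at most 1.

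Suppose that $(w,b)$, with $\|w\|\le1$, has margin greater than $a/2$ on all but $z'$ examples. It then has this margin on the origin and on each $(a,v_c/2)$. The origin gives $-b>a/2$, and property 2 gives $w\cdot(a,0)+b>a/2$. Together these give $w\cdot(a,0)>a$, which is impossible. So $\operatorname{err}_{(1-\gamma)l}(D)>z'$.

A subset $S$ with fewer than $N$ examples contains no copy of $(a,v_c/2)$ for some $c$. Put $\rho=\sqrt{a^2+\mu^2/4}$. Since $\mu^2/4=9\gamma l^2$, we have $\rho>2l$. By property 1, the classifier $w=(a,\mu w_c/2)/\rho$, $b=-\rho/2$ has margin at least $\rho/2$ on all but $z$ examples of $S$. So $\operatorname{err}_l(S)\le z$. ∎

The same classifier shows that $\operatorname{err}_l(D)\le z+z'+1$. Thus $D$ itself is almost separable with margin $l$ when $z'=O(\log n)$.

We build one trap for each term of $\Psi$. Both use orthonormal vectors $e_0,e_1,\dots,e_m,f_1,\dots,f_N$. They also use the following union bound: if $E$ is a uniformly random $h$-subset of $[m]$ and $|T|=m/Q$, then
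$$\Pr(|E\cap T|\ge k)\le2^hQ^{-k}.\tag{3}$$

**Lemma 5.** Let $1\le h\le z$ and $Q\ge2^{10}$ be integers, and let $A=\lceil2z'/z\rceil$. There is a trap of size $N=\lfloor Q^{h/4}\rfloor$ and margin $1/(21QA\sqrt h)$.

*Proof.* Put $m=QAh$, and draw independent uniform $h$-subsets $E_1,\dots,E_N$ of $[m]$. For $T\subseteq[m]$ with $|T|=Ah$, let $L(T)=\{c:|E_c\cap T|\ge h/2\}$. By (3), the probability that some $L(T)$ has at least $8A$ elements is at most
$$(eQ)^{Ah}\,N^{8A}\,(2^hQ^{-h/2})^{8A}\le(256e/Q)^{Ah}<1 .$$
Fix sets for which this does not happen, and define
$$p_j=e_0-e_j,\qquad v_c=e_0-f_c,\qquad w_c=e_0+6QA\sum_{j\in E_c}e_j+24Af_c,$$
$$q_T=-\frac1{m-Ah}\sum_{j\in[m]\setminus T}p_j-\frac1{8A}\sum_{c\in L(T)}v_c .$$
Let $P$ contain $M=\lfloor z/h\rfloor$ copies of each $p_j$ and $z'+1$ copies of each $q_T$.

We have $w_c\cdot v_{c'}=1$ for $c'\neq c$, and $w_c\cdot p_j=1$ for $j\notin E_c$. The indices $j\in E_c$ account for $hM\le z$ points. Also
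$$w_c\cdot q_T=-1-\frac{|L(T)|}{8A}+\frac{6QA\,|E_c\setminus T|}{m-Ah}+3\cdot\mathbf 1[c\in L(T)].$$
The third term lies in $[0,7]$, and it is at least 3 when $c\notin L(T)$. So $w_c\cdot q_T\in[1,9]$.

Deleting $z'$ points exhausts the copies of at most $z'/M\le2hz'/z\le Ah$ points $p_j$. Choose $T$ to contain their indices. A copy of $q_T$ survives, and its definition gives property 2.

The points have norm at most 3, and $\|w_c\|\le7QA\sqrt h$. Dividing by these bounds gives the trap. ∎

In that trap, $w_c$ fails on the few points indexed by $E_c$. In the next one, it fails on all the other points $p_j$.

**Lemma 6.** Let $h$ be a positive multiple of 4. Put $M=\lceil4(z'-z+1)/h\rceil$, $m=h+\lfloor z/M\rfloor$ and $Q=m/h$. There is a trap of size $N\ge(Q/16)^{h/4}$ and margin $1/(169\sqrt h)$.

*Proof.* Take a maximal family $E_1,\dots,E_N$ of $h$-subsets of $[m]$ whose pairwise intersections have fewer than $h/4$ elements. Maximality and (3) give $N\ge2^{-h}Q^{h/4}$.

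For $T\subseteq[m]$ with $|T|=h/2$, let $L(T)=\{c:|E_c\cap T|\ge3h/8\}$. Two sets indexed by $L(T)$ would share at least $h/4$ elements, so $|L(T)|\le1$. Define
$$p_j=e_j-11e_0,\qquad v_c=e_0-f_c,\qquad w_c=e_0+12\sum_{j\in E_c}e_j+3f_c,$$
$$q_T=-\frac2h\sum_{j\in T}p_j-\sum_{c\in L(T)}v_c .$$
Let $P$ contain $M$ copies of each $p_j$ and $z'+1$ copies of each $q_T$.

We have $w_c\cdot v_{c'}=1$ for $c'\ne c$, and $w_c\cdot p_j=1$ for $j\in E_c$. The other indices $j$ account for $M(m-h)\le z$ points. Let $\phi$ be the fraction of $T$ that lies outside $E_c$.

- If $c\in L(T)$, then $\phi\le1/4$ and $w_c\cdot q_T=12\phi+1\in[1,4]$.
- If $c\notin L(T)$, then $\phi>1/4$ and $w_c\cdot q_T=12\phi-1-|L(T)|\in[1,11]$.

Deleting $z'$ points exhausts the copies of at most $z'/M\le(m-h+1)+h/4\le m-h/2$ points $p_j$. Choosing $T$ among the other indices gives property 2. Finally, the points have norm at most 13 and $\|w_c\|\le13\sqrt h$, and we divide by these bounds. ∎

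**Theorem 1.** $\log\Delta=\Omega(\log(sz)+\Psi)$. Moreover, if $\sigma\ge2^{38}$, there is a trap of margin $6/\sqrt s$ and size $e^{\Omega(\Psi)}$.

*Proof.* Write $\Psi=\Psi_1+\Psi_2$ for the two terms in (1).

Suppose that $\sigma\ge2^{38}$. Since $A\le3z'/z$, the margin in Lemma 5 is at least $6/\sqrt s$ whenever $Q^2h\le2^{-18}\sigma$. Take
$$h=\min\big(z,\lfloor2^{-38}\sigma\rfloor\big),\qquad Q=\big\lfloor\sqrt{2^{-18}\sigma/h}\big\rfloor\ge2^{10}.$$
If $h=z$, then $\log Q=\Omega(\log(1+\sigma/z))$. Otherwise $h=\Omega(\sigma)$, while $\Psi_1\le\sigma$. In both cases $\log N=\Omega(\Psi_1)$.

Next put $R=z/(s+z'-z)$. If $R<2^{12}$, then $\Psi_2\le\min(9\sigma,z)=O(\Psi_1)$. If $R\ge2^{12}$ and $s\ge2^{22}$, apply Lemma 6 with $h=4\lfloor2^{-22}s\rfloor$. The margin is at least $6/\sqrt s$, and $Q\ge z/(Mh)\ge R/4$. So $N\ge R^{h/8}$, and $\log N=\Omega(\Psi_2)$. Since $s\ge\sigma$, this proves the second claim.

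For the first claim, note that $\Delta\ge z+1\ge2$ by definition. There is also a trap of size $N$ and margin $1/N$, given by $P=\emptyset$, $v_c=\frac1N\sum_{c'}f_{c'}-f_c$ and $w_c=f_c$. So $\Delta\ge\lfloor\sqrt s/6\rfloor$, and hence $\log\Delta=\Omega(\log(sz))$. This covers the cases left out above, because $\Psi_1=O(1)$ when $\sigma<2^{38}$, and $\Psi_2=O(\log(1+z))$ when $s<2^{22}$. Lemma 4 covers the others. ∎

### 3.2 Small subsets when $z'$ is close to $z$

We prove the upper bounds for the systems of Section 2.1. Call $S\subseteq I$ *$(Z,\theta)$-blocking* if, for every $w\in K$, at least $Z$ indices $i\in S$ have $g_i(w)\ge\theta$. Adding one constant to all the $g_i$ shifts $\theta$, so the lemmas below apply at any level. As before, $J=\lceil8/\eta\rceil$. For a function $r$ on $I$, we write $r(S)=\sum_{i\in S}r(i)$.

**Lemma 7.** If $I$ is $(Z,\eta)$-blocking, it has a $(Z,0)$-blocking subset of size at most $\binom{J+Z}{J}$.

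*Proof.* Build a binary tree in which each node carries a path and a set of rejected indices, both empty at the root. A node is a leaf if its path has length $J$ or it has $Z$ rejected indices.

At any other node, with a path of length $j$, choose an index $i$ that is not rejected and has $g_i(w_j)\ge\eta$. One child appends $i$ to the path, and the other rejects $i$. Let $S$ be the set of all chosen indices. Then
$$|S|\le\sum_{j<J,\ k<Z}\binom{j+k}{j}<\binom{J+Z}{J}.$$

Given $w\in K$, descend from the root, rejecting the chosen index exactly when it lies in $O_w$. By Lemma 1, the path never reaches length $J$. So the descent ends with $Z$ distinct rejected indices, all in $S\cap O_w$. ∎

The next lemma lets us handle one $w$ at a time.

**Lemma 8.** Let $r:I\to[0,1]$ be a random function that always satisfies $r(I)\le M$. Suppose that $\Pr(r(O_w)\ge Z)\ge p>0$ for every $w\in K$. Then there is a $(Z,-\eta)$-blocking set of size $O(MZp^{-1}\eta^{-2}\log(2|I|))$.

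*Proof.* Draw $r$, and then select each $i$ independently with probability $r(i)$. If $m=r(O_w)\ge Z$, the number of selected outliers has mean $m$ and variance at most $m$. By Cantelli's inequality, it is at most $Z-1$ with probability at most
$$\frac m{m+(m-Z+1)^2}\le\frac Z{Z+1}.$$

Take $K_0$ from Lemma 2, and let $S$ be the union of $k=\lceil(Z+1)p^{-1}\log(4|K_0|)\rceil$ independent selections. With probability at least $3/4$, it contains $Z$ outliers of every point of $K_0$. With probability at least $1/2$, it has at most $2kM$ elements. A set with both properties is $(Z,-\eta)$-blocking by Lemma 2. ∎

**Lemma 9.** If $I$ is $(z'+1,\eta)$-blocking, the hypothesis of Lemma 8 holds with
$$Z=z+1,\qquad M=J(z'+1),\qquad p=\Big(1+\frac z{z'-z+1}\Big)^{-J}.$$

*Proof.* Grow a path of length $J$. At step $j$, fix a batch of $z'+1$ indices with $g_i(w_{j-1})\ge\eta$, and append a uniformly random one. Let $r$ be the indicator of the union of the batches.

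Fix $w$. Call a step good if its batch contains $Z$ outliers or the appended index is not an outlier. Given the past, each step is good with probability at least $1-z/(z'+1)$. If all steps are good, then by Lemma 1 some batch contains $Z$ outliers. ∎

### 3.3 A randomized algorithm for larger $z'$

For $z'=\alpha z$, Lemma 9 gives an exponent of order $1/(\eta\alpha)$, whereas we need $1/(\eta\alpha^2)$. To gain the second factor, we choose a weighted batch on which every $w$ has a positive average value. If only a $1/\alpha$ fraction of the batch are outliers, their values must be about $\alpha$ times that average. A single random projection can then pick them out.

Let $A\ge1$ be an integer, and assume that $I$ is $(6AZ,\eta)$-blocking. Write $g_{(Z)}(u)$ for the $Z$-th largest of the values $g_i(u)$.

**Lemma 10.** For every $B\subseteq I$ with $|B|\le4AZ$, there are $u\in K$ and $\nu:I\to[0,1]$ with $\nu(I)=AZ$ such that:

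1. every $i$ with $\nu(i)>0$ satisfies $i\notin B$ and $\eta\le g_i(u)\le g_{(Z)}(u)$;
2. $u$ minimizes $\sum_i\nu(i)g_i$ on $K$.

*Proof.* Let $V=\{\nu\in[0,1]^I:\nu(I)=AZ\}$, and let $V(u)$ be the set of $\nu\in V$ that satisfy condition 1. At least $6AZ-Z-4AZ\ge AZ$ indices are allowed, so $V(u)$ is nonempty. It is also convex. The map $u\mapsto V(u)$ has a closed graph, because the $g_i$ and $g_{(Z)}$ are continuous.

The minimizer $u(\nu)$ in condition 2 is the projection of $\sum_i\nu(i)a_i/(AZ)$ onto $K$, so it is continuous in $\nu$. By Kakutani's theorem, the map $(u,\nu)\mapsto\{u(\nu)\}\times V(u)$ on $K\times V$ has a fixed point. ∎

---

**Algorithm 1** Filter$(I,Z,A,\eta)$

Start with $r=0$. While $r(I)\le4AZ$, take $(u,\nu)$ from Lemma 10 with $B=\{i:r(i)\ge1\}$, and make one of three moves, each with probability $1/3$.

- **Finish.** Let $U$ consist of $Z$ indices with the largest values $g_i(u)$. Return the pointwise maximum of $r$, $\nu$ and $2\cdot\mathbf 1_U$.
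- **Sample.** Draw $A$ independent indices from the distribution $\nu/(AZ)$. Add 1 to $r$ at each distinct index drawn.
- **Project.** Draw integers $j,k\ge0$ with probability $2^{-j-k-2}$, and draw $\xi\sim N(0,\mathrm{Id})$. Put
$$t=8^j2^kA\eta/20,\qquad m=16^{-j}Z,\qquad \lambda=5\sqrt{j+1}/t.$$
Sort the indices by decreasing score $\lambda g_i(u)-\xi\cdot a_i$, breaking ties by index. Add to $r$ the first $Am$ units of the mass of $\nu$ in this order, splitting the last index if necessary.

If the loop ends, return $r$.

---

The algorithm stops with probability 1. Sample and Project add at most 1 to $r(i)$, and only where $r(i)<1$. So the output takes values in $[0,2]$. Its total mass is at most $7AZ$.

**Theorem 2.** Put $\tau=1/(\eta A^2)$ and $\Lambda=\log(1+\tau/Z)$. For every $w\in K$, the output of Algorithm 1 satisfies $r(O_w)\ge2Z$ with probability at least $\frac13e^{-O(Z\Lambda)}$.

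*Proof.* Fix $w$, write $O=O_w$, and consider one round. If $U\subseteq O$ or $\nu(O)\ge2Z$, then Finish succeeds. Assume that neither holds. We show that there is a number $\omega\in(0,Z]$ such that
$$\Pr\big(r(O)\text{ grows by at least }\omega\ \text{ and }\ r(I)\text{ grows by at most }2A\omega\big)\ge e^{-C\Lambda\omega},\tag{4}$$
where $C$ is an absolute constant.

*Choosing a scale.* Put $\delta=\|w-u\|$. Choose $k\ge0$ so that $\Gamma=2^k\eta$ satisfies $\Gamma\le\eta+\delta^2/2<2\Gamma$. Then $\delta^2\le4\Gamma$. By Lemma 10 and (2),
$$\sum_i\nu(i)g_i(w)\ge AZ\Gamma.\tag{5}$$
Let $t_j=8^jA\Gamma/20$ and $m_j=16^{-j}Z$. There is some $j\ge0$ for which $H=\{i:g_i(w)\ge t_j\}$ has $\nu(H)\ge m_j$. Otherwise, since $\nu(O)<2Z$, the left side of (5) would be at most
$$2Zt_0+\sum_{j\ge0}m_jt_{j+1}=18Zt_0<AZ\Gamma .$$
Fix such a $j$, and write $t=t_j$ and $m=m_j$. These agree with the values used by Project, and $H\subseteq O$.

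Take $i_0\in U\setminus O$. Every $i$ in the support of $\nu$ has $g_i(u)\le g_{i_0}(u)$, and therefore $g_i(w)\le g_{i_0}(w)+2\delta\le2\delta$. It follows that $t\le2\delta\le4\sqrt\Gamma$, which gives
$$64^j\,2^k\le6400\,\tau.\tag{6}$$

*Case 1: $4^j<\tau/Z$.* Take $\omega=1$. Each draw of Sample lands in $H$ with probability at least $16^{-j}/A$. So, with probability at least $16^{-j}/6$, the move is Sample and some draw lands in $H$. The move adds mass at most $A$. Since $2^{j+1}\le1+4^j\le e^\Lambda$, we obtain (4).

*Case 2: $4^j\ge\tau/Z$.* Take $\omega=m/2$. With probability $2^{-j-k-2}/3$, the move is Project with these $j$ and $k$. It adds mass $Am=2A\omega$.

Suppose for the moment that $\xi=\lambda(w-u)+\xi_0$, where $\xi_0\sim N(0,\mathrm{Id})$. Up to a constant independent of $i$, the score of $i$ is then
$$\lambda g_i(w)-\xi_0\cdot a_i .$$
Call $i$ *high* if this quantity exceeds $\lambda t/2$. An index outside $O$ is high with probability at most $e^{-\lambda^2t^2/8}\le16^{-j-1}$. An index in $H$ fails to be high with at most the same probability. By Markov's inequality, with probability at least $1/2$ both of the following hold:

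- the high indices outside $O$ have $\nu$-mass at most $Am/4$;
- the high indices in $H$ have $\nu$-mass at least $3m/4$.

The high indices come first in the sorted order. So the added mass either includes all of their mass or lies entirely on them. In both cases, at least $3m/4\ge\omega$ of it lies on $O$.

By Lemma 3, under the true distribution of $\xi$ the mass added on $O$ is at least $\omega$ with probability at least $\frac14e^{-\lambda^2\delta^2}$. From $\delta^2\le4\Gamma$ we get $\lambda^2\delta^2=O((j+1)64^{-j}\tau)$. By (6), the same bound holds for $j+k+1\le(j+1)2^k$. The negative logarithm of the probability in (4) is therefore
$$O\big((j+1)64^{-j}\tau\big)=O\big(\omega\,(j+1)4^{-j}\,\tau/Z\big).$$
The function $\log(1+x)/x$ is decreasing and $\tau/Z\le4^j$, so
$$\Lambda\ge\frac\tau Z\cdot\frac{\log(1+4^j)}{4^j}\ge\frac\tau Z\,(j+1)4^{-j}\log2 .$$
This proves (4).

*Combining the rounds.* Consider a state with $r(O)<2Z$ and $r(I)\le2A\,r(O)$. The loop continues from this state, and the event in (4) preserves the second inequality. We claim that the probability of success from such a state is at least
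$$\tfrac13\exp\big(-C\Lambda(3Z-r(O))\big).$$
By (6), $\omega$ is bounded below by a positive number that depends only on $Z$ and $\tau$. We may therefore use downward induction on $r(O)$.

If Finish succeeds, the claim is immediate. Otherwise, consider the event in (4). If it brings $r(O)$ to $2Z$ or more, success is certain, since $r$ never decreases, and we have $\omega\le Z\le3Z-r(O)$ for the old value of $r(O)$. If it does not, the induction hypothesis applies with $r(O)$ larger by at least $\omega$. This proves the claim, and the initial state $r=0$ gives the theorem. ∎

### 3.4 The combinatorial dimension

Below we use freely that $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$.

**Theorem 3.** Let $s\ge2$ and $1\le z\le z'$, and define $\sigma$ and $\Psi$ from $s,z,z'$ as in (1). Every $(z'+1,\theta)$-blocking system has a $(z+1,\theta-1/s)$-blocking subset $S$ with $\log|S|=O(\log(sz)+\Psi)$.

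*Proof.* Put $\eta=1/(3s)$, $Z=z+1$ and $Z'=z'+1$. Then $J=\Theta(s)$. If $Z'<6Z$, then also $\sigma=\Theta(s)$.

Suppose first that $Z'<6Z$ and $z'-z\le s$. Lemma 7 gives
$$\log|S|\le Z\log(1+J/Z)+J\log(1+Z/J)=O(\Psi).$$

Suppose next that $Z'<6Z$ and $z'-z>s$. By Lemma 7, we may replace $I$ by a $(Z',\theta-\eta)$-blocking subset with $\log|I|\le J+Z'$. Lemmas 9 and 8 then give a $(Z,\theta-3\eta)$-blocking set of size $(sz)^{O(1)}/p$, where
$$\log(1/p)\le J\log\Big(1+\frac{2z}{s+z'-z}\Big)=O(\Psi).$$

Finally, suppose that $Z'\ge6Z$. Take $A=\min(\lfloor Z'/(6Z)\rfloor,\lceil\sqrt s\rceil)$, so that $\tau=3s/A^2=O(\sigma+1)$. By Lemma 7, we may replace $I$ by a $(6AZ,\theta-\eta)$-blocking subset with $\log|I|\le J+6AZ$. Apply Lemma 8 to one half of the output of Algorithm 1. By Theorem 2, this gives a $(Z,\theta-3\eta)$-blocking set of size $(sz)^{O(1)}e^{O(Z\Lambda)}$. Here $Z\Lambda=O(1+z\log(1+\sigma/z))$. ∎

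We can now prove the main result.

**Theorem 4.** For all $0<l\le1/4$, $0<\gamma\le1$ and $1\le z\le z'$,
$$\log\Delta(z,z',l,\gamma)=\Theta\big(\log(sz)+\Psi\big).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, suppose that $\operatorname{err}_{(1-\gamma)l}(D)>z'$. For a real number $\beta$, consider the following system on the unit ball:
$$g_i(v)=\tfrac12\|v\|^2-y_i(v\cdot x_i+\beta).$$

For every $v$, at least $z'+1$ examples satisfy $y_i(v\cdot x_i+\beta)\le(1-\gamma)l\|v\|$. For $v\ne0$, this is the hypothesis applied to $(v,\beta)/\|v\|$. For $v=0$, apply it to $(0,2\operatorname{sign}\beta)$. On these examples,
$$g_i(v)\ge-\tfrac12(1-\gamma)^2l^2\ge-\tfrac12l^2+\tfrac1{2s}.$$
Theorem 3, with $4s$ in place of $s$, gives a $(z+1,-\frac12l^2+\frac1{4s})$-blocking set $S_\beta$. Let $S$ be the union of the sets $S_\beta$ over a $\frac1{4s}$-net of $[-2l,2l]$ with $O(s)$ points. Then $S$ has the required size.

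Now take any $(w,b)$ with $\|w\|\le1$. We may assume that $|b|\le2$, since truncating $b$ to this range does not change which examples have margin at most $l$. Choose $\beta$ in the net within $\frac1{4s}$ of $lb$, and put $v=lw$. At least $z+1$ examples of $S_\beta$ satisfy
$$y_i(lw\cdot x_i+\beta)\le l^2-\tfrac1{4s},$$
and hence $y_i(w\cdot x_i+b)\le l$. So $\operatorname{err}_l(S)>z$. ∎

**Non-linear kernels.** The upper bound does not depend on $d$, and finitely many feature vectors span a Euclidean space. It therefore holds for every positive semidefinite kernel with $k(x,x)\le1$.

### 3.5 Consequences for training algorithms

A training algorithm need not produce a subset of the kind in Definition 1. The traps nevertheless limit what it can do. We use the following theorem [18]: if two parties hold sets $X,Y\subseteq[N]$, deciding whether $X\cap Y=\emptyset$ with error probability at most $1/3$ requires $\Omega(N)$ bits of communication, even with shared randomness.

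Call an algorithm a *learner* if, whenever $\operatorname{err}_l(D)\le z$, it outputs with probability at least $2/3$ a pair $(w,b)$ with $\|w\|\le1$ whose margin exceeds $(1-\gamma)l$ on all but $z'$ examples.

**Theorem 5.** Suppose that $\sigma$ exceeds a sufficiently large absolute constant. If $D$ is split between two parties, any learner whose output is known to both must communicate $e^{\Omega(\Psi)}$ bits in the worst case. For a streaming learner, the number of passes times the number of bits of memory is $e^{\Omega(\Psi)}$.

*Proof.* Take the trap of Theorem 1 and the examples of Lemma 4. The first party holds the negative examples, the examples from $P$, and $z'+1$ copies of $(a,v_c/2)$ for each $c\notin X$. The second party holds $z'+1$ copies of $(a,v_c/2)$ for each $c\notin Y$.

If $c\in X\cap Y$, then $v_c$ is absent, so $\operatorname{err}_l(D)\le z$. If $X\cap Y=\emptyset$, then every $v_c$ is present, so $\operatorname{err}_{(1-\gamma)l}(D)>z'$ and no valid output exists.

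The parties run the learner, stopping it if it exceeds its communication bound, and then test the output. The test takes two bits, because one error on the second party's side already means more than $z'$ errors. This decides disjointness, so the learner uses $\Omega(N)=e^{\Omega(\Psi)}$ bits. A streaming learner gives a protocol in which the memory is sent twice per pass. ∎

**Corollary 1.** Fix $\alpha\ge1$. Let $n$ be large, $z=\lceil\log n\rceil$, $z\le z'\le\alpha z$ and $s\ge\log n$. There are almost separable training sets of $n$ examples on which the subset in Definition 1 needs $n^{\Omega(1)}$ examples. On training sets of this size, every two-party learner needs $n^{\Omega(1)}$ bits. The constants depend on $\alpha$.

*Proof.* Use Lemma 5 with $Q=2^{10}$ and $h=\lfloor c\log n\rfloor$, where $c>0$ is small in terms of $\alpha$. The margin is at least $6/\sqrt s$, and $N=n^{\Omega(1)}$. The training sets in Lemma 4 and Theorem 5 have at most
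$$QAz+(z'+1)\big((eQ)^{Ah}+2N+1\big)\le n$$
examples. Pad them with copies of the negative example. ∎

On these inputs, two parties can simulate a round of RandSVM by exchanging the indices of the sampled examples and the total weights of their examples and violators. So $T$ rounds with samples of size $r$ cost $O(T(r\log n+T))$ bits. In the setting of Corollary 1, RandSVM can therefore be a learner only if $Tr=n^{\Omega(1)}$, whichever solver it calls.

## 4 Regression

Now let the labels $y_i$ be real. After scaling, we may assume that $\|x_i\|\le1$ and that regressors satisfy $\|w\|\le1$. The counterpart of SVM-$z$ for the *almost linear* data of [1] is

**SVR-$z$:**
$$\min_{\|w\|\le1,\ b,\ \epsilon}\ \epsilon\qquad\text{s.t. } |y_i-w\cdot x_i-b|\le\epsilon\ \text{ for all but } z\text{ indices } i.$$

Let $\operatorname{out}_\epsilon(D)$ be the least number of examples that such a regressor leaves outside its $\epsilon$-tube. Let $\Delta_{\rm reg}$ be the least number such that every $D$ with $\operatorname{out}_{(1+\gamma)\epsilon}(D)>z'$ has a subset $S$ with $|S|\le\Delta_{\rm reg}$ and $\operatorname{out}_\epsilon(S)>z$. The formula of Theorem 4 still holds, but $s$ is now quadratic in $1/\gamma$.

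**Theorem 6.** Let $0<\epsilon\le1/4$, $0<\gamma\le1/15$ and $1\le z\le z'$. Put $s=1/(\gamma\epsilon)^2$, and define $\sigma$ and $\Psi$ from this $s$ as in (1). Then $\log\Delta_{\rm reg}=\Theta(\log(sz)+\Psi)$.

*Proof.* Put $\kappa=\gamma\epsilon=1/\sqrt s$.

For the lower bound, take a trap of size $N$ and margin $3\kappa$. Give the label $\epsilon+3\kappa$ to the points of $P$ and to $z'+1$ copies of each $v_c$. Add $z'+1$ copies of the origin with label $-\epsilon$.

Suppose that $(w,b)$ leaves at most $z'$ examples outside its $(\epsilon+\kappa)$-tube. It fits the origin, so $b\le\kappa$. Every trap point $x$ that it fits then has $w\cdot x\ge\kappa>0$, which contradicts property 2. Hence $\operatorname{out}_{(1+\gamma)\epsilon}(D)>z'$.

On the other hand, $(w_c,0)$ fits the origin within $\epsilon$. On the points covered by property 1, its residuals lie in $[\epsilon-30\kappa,\epsilon]\subseteq[-\epsilon,\epsilon]$. So a subset with $\operatorname{out}_\epsilon(S)>z$ must contain a copy of every $v_c$, and $\Delta_{\rm reg}\ge N$. Also $\Delta_{\rm reg}\ge z+1$. The proof of Theorem 1 now applies, with its traps shrunk to margin $3\kappa$.

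For the upper bound, suppose that $\operatorname{out}_{\epsilon+\kappa}(D)>z'$. Let $K$ be the ball of radius $\kappa$. For a real number $\beta$, give each example two functions,
$$g_{i,\pm}(v)=\tfrac12\|v\|^2\pm\big(\kappa(y_i-\beta)-v\cdot x_i\big).$$
Writing $v=\kappa w$ shows that this system is $(z'+1,\kappa\epsilon+\kappa^2)$-blocking. Theorem 3, with $4s$ in place of $s$, gives a $(z+1,\kappa\epsilon+\frac34\kappa^2)$-blocking subset. Let $S_\beta$ be the set of its examples. For every $w$ with $\|w\|\le1$, at least $z+1$ pairs $(i,\pm)$ in this subset satisfy
$$\pm(y_i-\beta-w\cdot x_i)\ge\epsilon+\kappa/4.$$
They come from distinct examples, because the right side is positive.

Let $S_0$ be any set of $z+1$ examples. Take a $\kappa/8$-net, with $O(z/\kappa)$ points, of the real numbers within distance 2 of their labels. Let $S$ be the union of $S_0$ and the sets $S_\beta$ over this net. Then $S$ has the required size.

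If $(w,b)$ fits no example of $S_0$, it has more than $z$ outliers in $S$. Otherwise $b$ is within $\kappa/8$ of some $\beta$ in the net, and $(w,b)$ has more than $z$ outliers in $S_\beta$. ∎

## 5 Conclusions

For separable data, a small loss of margin makes the combinatorial dimension of an SVM small. For almost separable data, where the deleted points have to be chosen, the corresponding dimension is $(sz)^{\Theta(1)}e^{\Theta(\Psi)}$, both for classification and for regression. With $z=\lceil\log n\rceil$ deletions, an additive estimate like that of [1] therefore fails for this problem. When $z\ge s$, polynomial size is recovered exactly when the number of deletions may grow by a factor $\Omega(\sqrt{s/\log z})$, among factors of at least 2.

We have not determined the constants in the exponent, and those in our constructions are large. The upper bound for large $z'$ uses a fixed point theorem, so it shows that the subset exists without giving an efficient way to find it.

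## References

1. V. Jethava, K. Suresh, C. Bhattacharyya, R. Hariharan. RandSVM: A randomized algorithm for training support vector machines on large datasets. arXiv, 2009.
2. J. Balcázar, Y. Dai, O. Watanabe. A random sampling technique for training support vector machines. ALT, 2001.
3. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42, 1995.
4. K. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. ACM Trans. Algorithms 6, 2010.
5. T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR 2, 2002.
6. S. Har-Peled, D. Roth, D. Zimak. Maximum margin coresets for active and noise tolerant learning. IJCAI, 2007.
7. B. Gärtner, M. Jaggi. Coresets for polytope distance. SoCG, 2009.
8. M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. STOC, 2002.
9. H. Ding. A sub-linear time framework for geometric optimization with outliers in high dimensions. arXiv:2004.10090.
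10. L. Montejano, D. Oliveros. Tolerance in Helly-type theorems. Discrete Comput. Geom. 45, 2011.
11. Z. Tuza. Critical hypergraphs and intersecting set-pair systems. J. Combin. Theory B 39, 1985.
12. M. Kim, A. Lew. Leray numbers of tolerance complexes. arXiv:2109.03030.
13. I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335.
14. I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220.
15. P. Long, R. Servedio. Learning large-margin halfspaces with more malicious noise. NIPS, 2011.
16. D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
17. Y. Filmus, I. Mehalel, S. Moran. A resilient distributed boosting algorithm. ICML, 2022. arXiv:2206.04713.
18. B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math. 5, 1992.
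19. A. Klivans, P. Long, R. Servedio. Learning halfspaces with malicious noise. JMLR 10, 2009.
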